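# A short proof of the monitoring theorem for cointegrating regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Trapani and Whitehouse (2020) on randomised monitoring of a cointegrating regression. Under the null, one first-moment bound replaces their detector by a random walk that does not involve the data. Under the alternatives, one block of observations forces an alarm. The proof also shows that the theorem is false as printed: most importantly, its Brownian motion must be a Brownian bridge. We prove the corrected theorem for any number of regressors and all weights $0\le\eta\le\frac12$, and we show that none of the corrections can be omitted.

**Keywords:** cointegration, sequential monitoring, randomised tests, Brownian bridge.

## 1. Introduction

This paper concerns the on-line detection of a break in

$$y_i=\beta'x_i+\epsilon_i,\qquad 1\le i\le T,\tag{1.1}$$

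where $x_i\in\mathbb R^p$ is integrated and $\epsilon_i$ is stationary. Trapani and Whitehouse (2020), henceforth TW, estimate $\beta$ from the first $m$ observations. At each later date they divide the sum of squared residuals by a benchmark, randomise the ratio with $R$ artificial draws, and add the outcome to a CUSUM. Their main result, Theorem 3, gives the null limit of the weighted maximum of this CUSUM and its divergence after a break.

The monitoring framework comes from Chu et al. (1996), and Wagner and Wied (2017) applied it to cointegration. The weighted boundaries are those of Horváth et al. (2004, 2007). The randomisation follows Corradi and Swanson (2006) and Horváth and Trapani (2019), and Barigozzi and Trapani (2020) brought it into monitoring.

The only earlier proof we know is that of TW, written for $p=1$. It uses seven lemmas, a proposition and two intermediate theorems. These approximate the mean and variance of each randomised statistic, bound a higher moment, and draw on Donsker and Varadhan (1977). For the limit theorem itself, TW refer to Barigozzi and Trapani (2020) and Horváth et al. (2004, 2007).

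Our starting point is that each randomised statistic is exponentially close, in $L^1$, to the square of a normalised sum of random signs. The horizon is only polynomially long, so these errors can simply be added. What remains is an exactly i.i.d. sequence with explicit moments, independent of the data. No moment expansion or chi-square limit is needed. Apart from textbook facts, we use only the Skorokhod embedding and the Darling–Erdős theorem for Brownian motion.

**The printed statement cannot be proved, because it is false.** Theorem 1 below differs from it as follows.

1. For $\eta<\frac12$, the limit involves a Brownian bridge, not a Brownian motion.
2. For $\eta=\frac12$, the printed normalisation is right if and only if $R/\ln\ln m\to\infty$. We give one that is right for every $R$.
3. The admissible exponential growth of $R$ depends on the autocovariances of $\epsilon_i$.
4. Under the printed moment assumptions, the null limits hold in probability. Almost sure convergence needs a further condition, which TW use implicitly.
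5. Power holds when the tuning exponent $\gamma$ is at most $1$, and fails when $\gamma>1$. If the two kinds of break occur together, they must not cancel.

Items 2 and 3 and the bound on $\gamma$ do not affect the choices made in TW's numerical work, where $R=m$ and $\gamma\le\frac12$.

Several ingredients are borrowed. The comparison with random signs at a single date appears in TW's proofs of their Theorem 1 and Lemma A.7; we apply it to the whole path. He et al. (2021) also reduce a detector to a data-free random walk, but by changing the randomisation. Proving Darling–Erdős limits by embedding is the method of Shorack (1979), and the time change is that of Doob (1949). The sum-of-squares form of the Bartlett estimator is the familiar reason for its non-negativity (Newey and West, 1987).

Section 2 states the theorem, Section 3 justifies the corrections, and Section 4 concludes. Appendices A and B contain the whole proof.

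We write $c$ for positive constants that may change between appearances. The notation $z_t\le t^{b+o(1)}$ means $z_t=O(t^{b+\varepsilon})$ for every $\varepsilon>0$, and lower bounds are read likewise. The standard normal distribution function is $\Phi$.

## 2. Theory

### 2.1. Main assumptions

Let $(x_i,\epsilon_i)_{i\ge1}$ be the sequence that generates the data in the absence of a break. Put

$$M_t=\sum_{i\le t}x_ix_i',\qquad U_t=\sum_{i\le t}x_i\epsilon_i .$$

**Assumption 1.** (i) For some $0<\delta'<\frac12$ and some Wiener process $W_x$ with positive definite covariance $\Sigma_u$, we have $\max_{i\le t}\|x_i-W_x(i)\|=O(t^{1/2-\delta'})$ a.s. (ii) $E\|U_t\|^2\le ct^2$ for all $t$.

**Assumption 2.** The $\epsilon_i$ are centred and covariance stationary. Their autocovariances satisfy $\sum_{l\ge0}l|\rho_l|<\infty$ and $\sigma^2:=\sum_{l\in\mathbb Z}\rho_l>0$. For $0\le l<t$,

$$E\Big|\sum_{i=l+1}^t(\epsilon_i\epsilon_{i-l}-\rho_l)\Big|^2\le ct .$$

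Both assumptions are contained in TW's Assumptions 1 and 3. Only where explicitly stated do we also use the increment form of Assumption 1(ii):

$$E\|U_t-U_s\|^2\le c(t^2-s^2),\qquad 0\le s<t.\tag{2.1}$$

A bound on increments is what TW's Lemma A.3 needs in order to invoke Serfling (1970). Condition (2.1) holds, for instance, if regressors and errors are independent and $E\|x_i\|^2\le ci$.

### 2.2. Hypotheses and the monitoring function

Under $H_0$, equation (1.1) holds throughout. Under the alternatives it holds up to a date $k^*\ge m$, after which one of the following applies.

- $H_{A,1}$: $\beta$ is replaced by $\beta+\Delta$, where $\Delta\neq0$.
- $H_{A,2}$: $\epsilon_i$ is replaced by an integrated error $\epsilon_i^\dagger$. As in TW's Assumption 2(i), $\max_{k^*<i\le T}|\epsilon_i^\dagger-W_\epsilon(i)|=O(T^{1/2-\delta''})$ a.s. as $m\to\infty$. Here $\delta''>0$, and $W_\epsilon$ is a Wiener process of fixed positive variance, which may otherwise depend on $m$.

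Both changes may occur together, provided $\Delta'W_x+W_\epsilon$ is again such a Wiener process. Some proviso is unavoidable, since $\epsilon_i^\dagger=\epsilon_i-\Delta'x_i$ reproduces the null data exactly.

Let $\widehat\beta=M_m^{-1}\sum_{i\le m}x_iy_i$ and $\widehat\epsilon_i=y_i-\widehat\beta'x_i$. The Bartlett estimator with bandwidth $H$ is

$$\widehat\sigma^2=\frac1m\sum_{|l|\le H}\Big(1-\frac{|l|}{H+1}\Big)\sum_{i=|l|+1}^m\widehat\epsilon_i\widehat\epsilon_{i-|l|}.$$

**Assumption 3.** (i) $T_m:=T-m\sim cm^\theta$ with $\theta>1$. Under the alternatives, $k^*=O(m^{\theta'})$ with $\theta'<\theta$. (ii) $H\to\infty$, and $H\le m^{1/2}(\ln m)^{-3}$ for large $m$.

Part (i) is TW's Assumption 4. Part (ii) is weaker than the bandwidth condition that follows their Proposition 1.

Fix $0<\delta<1$ and set $\gamma=(1-\delta)/(\theta-1)$. For $1\le k\le T_m$ define

$$g(m;k)=\Big[m+k+\Big(\frac{m+k}m\Big)^2\Big]^{1+\gamma},\qquad \psi_{m,k}=\frac{\sum_{i=m+1}^{m+k}\widehat\epsilon_i^{\,2}}{\widehat\sigma^2g(m;k)},\qquad a_k=\big(e^{1/\psi_{m,k}}-1\big)^{-1/2}.$$

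In TW's notation, $a_k=\widetilde\psi_{m,k}^{-1/2}$.

### 2.3. The monitoring scheme

**Assumption 4.** The variables $\xi_j^{(k)}$ are i.i.d. $N(0,1)$ and independent of the data. The distribution $F$ has a finite second moment and is not the point mass at $0$.

TW's four randomisation steps amount to

$$\vartheta_k(v)=\frac1{\sqrt R}\sum_{j=1}^R\big(2I(\xi_j^{(k)}\le v)-1\big),\qquad \Theta_k=\int\vartheta_k(a_ku)^2\,dF(u),$$

where $\Theta_k$ belongs to date $m+k$. For $0\le\eta\le\frac12$, the detector, the boundary and the test statistic are

$$d(m;k)=\Big|\sum_{i\le k}\frac{\Theta_i-1}{\sqrt2}\Big|,\qquad \nu(s)=\sqrt m\Big(1+\frac sm\Big)\Big(\frac s{m+s}\Big)^\eta,\qquad \Lambda_m=\max_{1\le k\le T_m}\frac{d(m;k)}{\nu(k)} .$$

Let $P^*$ and $E^*$ be conditional on the data, and let $B^0$ be a Brownian bridge. Put

$$A_m=(2\ln\ln m)^{1/2},\qquad D_m=2\ln\ln m+\tfrac12\ln\ln\ln m-\tfrac12\ln\pi,$$

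$$\omega_R=\Big(1-\frac1R\Big)^{1/2},\qquad \kappa=\frac{\sigma^2}{\rho_0}\,\frac{(1+\gamma)^{1+\gamma}}{\gamma^\gamma}.$$

**Theorem 1.** *Grant Assumptions 1–4, and let $m\to\infty$ with $R=R_m\ge2$.*

*(a) Under $H_0$, suppose that*

$$\limsup_{m\to\infty} m^{-\gamma}\ln R<\kappa.\tag{2.2}$$

*Then, for every real $x$,*

$$P^*(\Lambda_m\le\omega_Rx)\to P\Big(\sup_{0<t\le1}\frac{|B^0(t)|}{t^\eta}\le x\Big)\qquad\text{if }\eta<\tfrac12,\tag{2.3}$$

$$P^*\Big(\Lambda_m\le\omega_R\frac{x+D_m}{A_m}\Big)\to\exp(-e^{-x})\qquad\text{if }\eta=\tfrac12.\tag{2.4}$$

*These limits hold in probability, and almost surely under (2.1). The factor $\omega_R$ can be deleted from (2.3) if $R\to\infty$. It can be deleted from (2.4) if and only if $R/\ln\ln m\to\infty$.*

*(b) Under the alternatives, if $\gamma\le1$, then for all $\eta\in[0,\frac12]$ and $\varepsilon>0$, almost surely,*

$$P^*\big(\Lambda_m\ge Rm^{1/2-\varepsilon}\big)\to1.\tag{2.5}$$

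Condition (2.2) covers every polynomial choice of $R$. It also follows from TW's Assumption 6(i) whenever $\kappa>1$, and in particular whenever $\sigma^2\ge\rho_0$.

## 3. Discussion

This section shows that the corrections are needed. The proof of Theorem 1 does not depend on it. In the examples, $F$ is standard normal.

### 3.1. The bridge and the critical values

Let $\eta<\frac12$ and $\|f\|_\eta=\sup_{0<t\le1}|f(t)|/t^\eta$. Write a Brownian motion as $B(t)=B^0(t)+tZ$, with $Z$ standard normal and independent of $B^0$. The average of $\|B^0+tZ\|_\eta$ and $\|B^0-tZ\|_\eta$ is at least $\max(\|B^0\|_\eta,|Z|)$. Hence

$$E\|B^0\|_\eta<E\|B\|_\eta<\infty .$$

Thus (2.3) contradicts the printed limit $\|B\|_\eta$ for every $\eta<\frac12$. In Horváth et al. (2004), the term $tZ$ comes from estimating the centring of the CUSUM. Here the centring is the known constant $1$, so that term is absent.

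TW's critical values remain valid under the conditions of Theorem 1. For $\eta<\frac12$ this follows from Anderson (1955): shifting a centred Gaussian law cannot increase the probability of a symmetric convex set. For $\eta=\frac12$ it follows from $\omega_R\le1$. They can, however, be very conservative. At $\eta=0$, the nominal 5% value $2.24$ gives a limiting false alarm probability of at most $2e^{-2(2.24)^2}<10^{-4}$.

### 3.2. The growth of $R$

The constant in (2.2) cannot be increased. Take $R=\lfloor\exp(bm^\gamma)\rfloor$ with $b>\kappa$, and let $k=\lfloor m/\gamma\rfloor$. Under $H_0$, Lemma A.2 and the computation in Appendix B give $m^\gamma\psi_{m,k}\to1/\kappa$ in probability. So $\sqrt R\,a_k$ outgrows every power of $m$.

The variable $\vartheta_k(v)$ has mean $\sqrt R(2\Phi(v)-1)$ and variance at most $1$. The triangle inequality in $L^2(F)$ therefore gives

$$\Theta_k^{1/2}\ge c\sqrt R\min(1,a_k)-O_{P^*}(1).$$

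This one summand makes $\Lambda_m$ outgrow every power of $m$. When $\kappa<b<1$, TW's Assumption 6(i) allows this $R$. An example with $\kappa<1$ for every $\gamma\le1$ is $\epsilon_i=e_i-0.9e_{i-1}$, with $e_i$ i.i.d. normal and independent of a Gaussian random walk $x_i$.

### 3.3. Almost sure convergence

Condition (2.1) cannot simply be dropped. Let the $\epsilon_i$ be independent random signs, and let $W$ be an independent standard Wiener process. For each $N=2^{8j}$, cut $(N,2N]$ into blocks of length $2N^{3/4}$ and select one uniformly, independently of everything else. Put $z_i=N^{3/8}\epsilon_i$ on its first half and $z_i=-N^{3/8}\epsilon_i$ on its second half. Put $z_i=0$ outside the selected blocks, and let $x_i=W(i)+z_i$.

The sum $\sum_{i\le t}z_i\epsilon_i$ vanishes unless $t$ lies in a selected block. For $t\in(N,2N]$ this has probability $2N^{-1/4}$, and the sum is then at most $N^{9/8}$. Hence $EU_t^2\le ct^2$. Since $|z_i|\le i^{3/8}$, TW's other assumptions on the data also hold.

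Take $T_m=m^2$, $R=m$ and $\gamma<\frac18$, and let $m$ run through the midpoints of the selected blocks. Lemma A.1(iii), applied to $W$, gives $U_m\ge cm^{9/8}$ eventually. Hence $|\widehat\beta-\beta|\ge m^{-7/8-o(1)}$. Lemmas A.1(i) and A.2 then give

$$\psi_{m,k}\ge m^{1/4-2\gamma-o(1)}\qquad\text{for } m+k\ge T/2 .$$

By Lemma A.3(ii), $\Lambda_m$ diverges along these $m$ for almost every sample, although there is no break.

### 3.4. The range of $\gamma$

TW's rule permits $\gamma>1$, for example with $\theta=\frac54$ and $\delta=\frac12$. Under $H_{A,1}$, Lemmas A.1 and A.2 give $\psi_{m,k}\le(m+k)^{1-\gamma+o(1)}$. If $\gamma>1$ and $R=m$, Lemma A.3(i) therefore applies. The statistic has its null limit despite the break.

## 4. Conclusions

Under the null, TW's detector is a data-free random walk up to a negligible error. This observation shortens the proof and identifies the correct limit. It uses the regression only through the size of $a_k$, so it applies to any statistic that is randomised in the same way and satisfies the same bounds.

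## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Barigozzi, M. and L. Trapani (2020). Sequential testing for structural stability in approximate factor models. *Stochastic Process. Appl.* 130, 5149–5187.

Chu, C.-S. J., M. Stinchcombe and H. White (1996). Monitoring structural change. *Econometrica* 64, 1045–1065.

Corradi, V. and N. R. Swanson (2006). The effect of data transformation on common cycle, cointegration, and unit root tests: Monte Carlo results and a simple test. *J. Econometrics* 132, 195–229.

Csörgő, M. and P. Révész (1981). *Strong Approximations in Probability and Statistics.* Academic Press.

Darling, D. A. and P. Erdős (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

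Donsker, M. D. and S. R. S. Varadhan (1977). On laws of the iterated logarithm for local times. *Comm. Pure Appl. Math.* 30, 707–753.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* 20, 393–403.

He, Y., X.-B. Kong, L. Trapani and L. Yu (2021). Online change-point detection for matrix-valued time series with latent two-way factor structure. arXiv:2112.13479.

Horváth, L., M. Hušková, P. Kokoszka and J. Steinebach (2004). Monitoring changes in linear models. *J. Statist. Plann. Inference* 126, 225–251.

Horváth, L., P. Kokoszka and J. Steinebach (2007). On sequential detection of parameter changes in linear regression. *Statist. Probab. Lett.* 77, 885–895.

Horváth, L. and L. Trapani (2019). Testing for randomness in a random coefficient autoregression model. *J. Econometrics* 209, 338–352.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

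Newey, W. K. and K. D. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 703–708.

Serfling, R. J. (1970). Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.* 41, 1227–1234.

Shorack, G. R. (1979). Extension of the Darling and Erdős theorem on the maximum of normalized sums. *Ann. Probab.* 7, 1092–1096.

Trapani, L. and E. Whitehouse (2020). Sequential monitoring for cointegrating regressions. arXiv:2003.12182.

Wagner, M. and D. Wied (2017). Consistent monitoring of cointegrating relationships: the US housing market and the subprime crisis. *J. Time Ser. Anal.* 38, 960–981.

## Appendix A. Technical lemmas

We quote two classical results, in which $W$ is a standard Wiener process.

*Skorokhod embedding* (Kallenberg, 2002, Theorem 14.1). A random walk with centred i.i.d. steps $X_k$ of variance $1$ has the same law as $(W(\tau_k))_k$. Here $\tau_0=0$, and the increments of $\tau_k$ are non-negative and i.i.d., with mean $1$ and second moment at most $4EX_1^4$.

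*Darling–Erdős theorem* (Darling and Erdős, 1956; in Ornstein–Uhlenbeck form, Csörgő and Révész, 1981, Theorem 1.9.1). As $n\to\infty$,

$$P\Big(A_n\sup_{1\le s\le n}\frac{|W(s)|}{\sqrt s}-D_n\le x\Big)\to\exp(-e^{-x}).\tag{A.1}$$

Assumptions 1–4 are in force below. The first two lemmas concern the data, and the last two concern the artificial randomness.

**Lemma A.1.** *Almost surely:*

*(i) $\max_{i\le t}\|x_i\|\le t^{1/2+o(1)}$ and $\lambda_{\min}(M_t)\ge t^{2-o(1)}$;*

*(ii) $|\sum_{i\le t}\epsilon_i^2-\rho_0t|\le t^{2/3+o(1)}$ and $\|U_t\|\le t^{7/6+o(1)}$;*

*(iii) under (2.1), $\|U_t\|\le t^{1+o(1)}$.*

*In particular, $|\epsilon_t|\le t^{1/3+o(1)}$ and $\|\widehat\beta-\beta\|=\|M_m^{-1}U_m\|\le m^{-5/6+o(1)}$.*

*Proof.* (i) The first bound holds for $W_x$, and hence for $x$. For the second, fix $0<\varepsilon<\delta'$ and put $h=\lfloor t^{1-\varepsilon}\rfloor$ and $J=\lfloor t/h\rfloor-1$. For each $1\le r\le h$, the vectors

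$$h^{-1/2}\big(W_x(r+jh)-W_x(r+jh-h)\big),\qquad1\le j\le J,$$

are i.i.d. $N(0,\Sigma_u)$. By Chernoff's bound applied entrywise, their sample second-moment matrix dominates $\Sigma_u/2$ except with probability $O(e^{-cJ})$. By Borel–Cantelli, it does so for all $r$ and all large $t$.

Replacing $W_x$ by $x$ moves these vectors by $O(t^{1/2-\delta'}h^{-1/2})=o(1)$. So, for every unit vector $v$,

$$cJh\le\sum_{j=1}^J(v'x_{r+jh}-v'x_{r+jh-h})^2\le4\sum_{j=0}^J(v'x_{r+jh})^2 .$$

Summing over $r$ gives $v'M_tv\ge cJh^2\ge ct^{2-\varepsilon}$.

(ii) Along the cubes $t=j^3$, Chebyshev's inequality and Borel–Cantelli bound the two quantities by $t^{1/2}j^{1/2+o(1)}$ and $tj^{1/2+o(1)}$. These are the stated rates. Consecutive cubes are $O(t^{2/3})$ apart, so monotonicity of $\sum_{i\le t}\epsilon_i^2$ extends the first bound to all $t$. Between consecutive cubes we then have $\sum|\epsilon_i|\le\sum(1+\epsilon_i^2)\le t^{2/3+o(1)}$. By (i), $U_t$ moves by at most $t^{7/6+o(1)}$ there.

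(iii) This is the Rademacher–Menshov argument. Each interval $(0,t]\subset(0,2^j]$ is a disjoint union of at most $j+1$ dyadic intervals. Cauchy–Schwarz and (2.1) give $E\max_{t\le2^j}\|U_t\|^2\le c(j+1)^24^j$. Apply Markov's inequality and Borel–Cantelli. ∎

**Lemma A.2.** *Almost surely, $\liminf\widehat\sigma^2\ge\sigma^2$ and $\widehat\sigma^2=O((\ln m)^{1/2})$. Also, $\widehat\sigma^2\to\sigma^2$ in probability.*

*Proof.* Extend $e\in\mathbb R^m$ by zeros and define a norm by

$$\mathcal N(e)^2=\frac1{m(H+1)}\sum_{s\in\mathbb Z}(e_s+\dots+e_{s-H})^2\le\frac{H+1}m\sum_{i\le m}e_i^2 .$$

Expanding the squares shows that $\widehat\sigma=\mathcal N(\widehat\epsilon)$. By Lemma A.1,

$$\sum_{i\le m}(\widehat\epsilon_i-\epsilon_i)^2=U_m'M_m^{-1}U_m\le m^{1/3+o(1)} .$$

Thus $\widehat\sigma-\mathcal N(\epsilon)\to0$ a.s., and it suffices to study $\mathcal N(\epsilon)$.

Let $w_{s,h}=\sum_{s-h<i\le s}\epsilon_i$, with $\epsilon_i=0$ for $i\le0$. Put

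$$V(t,h)=\frac1h\sum_{s\le t}w_{s,h}^2,\qquad Y(t,h)=\frac1h\sum_{0\le l<h}w_{t,l}^2 .$$

Then

$$V(t,h)+Y(t,h)=\sum_{|l|<h}\Big(1-\frac{|l|}h\Big)\sum_{i=|l|+1}^t\epsilon_i\epsilon_{i-|l|},\tag{A.2}$$

and at $(t,h)=(m,H+1)$ this equals $m\mathcal N(\epsilon)^2$. The mean of (A.2) is $t\sigma_h^2+O(1)$, where $\sigma_h^2=\sum_{|l|<h}(1-|l|/h)\rho_l\to\sigma^2$.

Set $h_t=2t^{1/2}(\ln t)^{-3}$ and $r_t=t(\ln t)^{-3/2}$. By Assumption 2 and Minkowski's inequality, the largest deviation of (A.2) from its mean over $h\le h_t$ has second moment $O(h_t^2t)$. Also, $\max_{h\le h_t}Y(t,h)\le(\sum_{t-h_t<i\le t}|\epsilon_i|)^2$, which has mean $O(h_t^2)$. So each of these two maxima exceeds $r_t$ with probability $O((\ln t)^{-3})$.

These probabilities are summable along $t_j=\lfloor\exp(j^{2/5})\rfloor$, a sequence with gaps $O(r_{t_j})$. Since $V$ increases with $t$, we obtain, almost surely,

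$$V(t,h)=t\sigma_h^2+O(r_m)\quad\text{uniformly in } h\le H+1,\ \ m-H\le t\le m.\tag{A.3}$$

As $Y\ge0$, this proves the lower bound. As $EY(m,H+1)=O(H^2)=o(m)$, it also proves convergence in probability.

Finally, $w_{m,h+l}=w_{m,l}+w_{m-l,h}$. For $h\le H$, the triangle inequality and (A.3) give

$$Y(m,2h)^{1/2}-Y(m,h)^{1/2}\le\big(V(m,h)-V(m-h,h)\big)^{1/2}=O(r_m^{1/2}).$$

Start from $Y(m,1)=0$ and double $h$ until it exceeds $H$. Because $hY(m,h)$ increases with $h$, we get $Y(m,H+1)=O(r_m\ln^2m)=O(m(\ln m)^{1/2})$. ∎

Now define the data-free walk and its weighted maximum:

$$S_k=\sum_{i\le k}\frac{\vartheta_i(0)^2-1}{\sqrt2\,\omega_R},\qquad\Lambda_m^0=\max_{1\le k\le T_m}\frac{|S_k|}{\nu(k)} .$$

The function $\nu(s)$ increases, $\nu(s)/s$ decreases, and

$$\max(\sqrt s,\,m^{1/2-\eta})\le\nu(s)\le(m+s)/\sqrt m\qquad(s\ge1).\tag{A.4}$$

**Lemma A.3.** *Fix the data, and let $m\to\infty$ along any sequence.*

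*(i) If $\max_kRa_k^2$ decays faster than every power of $m$, then so does $E^*|\Lambda_m-\omega_R\Lambda_m^0|$.*

*(ii) Suppose there are integers $n=n_m\in[m,T/2]$ such that $a_k\ge m^{-o(1)}$ uniformly over $n<m+k\le2n$. Then (2.5) holds.*

*Proof.* (i) The variable $|\vartheta_k(v)-\vartheta_k(0)|$ is $2R^{-1/2}$ times a binomial with parameters $R$ and $|\Phi(v)-\frac12|\le|v|/2$. Its second moment is therefore at most $2|v|+Rv^2$. For large $m$ this gives

$$b_k:=E^*\!\int\big(\vartheta_k(a_ku)-\vartheta_k(0)\big)^2dF(u)\le c(Ra_k^2)^{1/2}.$$

Since $\nu\ge1$ and $E\vartheta_k(0)^2=1$, Cauchy–Schwarz yields

$$E^*|\Lambda_m-\omega_R\Lambda_m^0|\le\sum_{k\le T_m}E^*|\Theta_k-\vartheta_k(0)^2|\le\sum_{k\le T_m}\big(b_k+2\sqrt{b_k}\big)\le cT_m\max_k(Ra_k^2)^{1/4}.$$

The claim follows because $T_m=O(m^\theta)$.

(ii) By concavity of $\Phi$ on $[0,\infty)$,

$$E^*\Theta_k-1=(R-1)\int(2\Phi(a_ku)-1)^2dF(u)\ge cR\min(1,a_k^2).$$

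Under $P^*$, the $\Theta_k$ are independent and lie in $[0,R]$. So the sum of $\Theta_k-1$ over $n<m+k\le2n$ has mean at least $Rnm^{-o(1)}$ and standard deviation at most $R\sqrt n$. By Chebyshev's inequality, it exceeds half its mean with probability tending to one. On the other hand, (A.4) bounds this sum by

$$\sqrt2\big(d(m;n-m)+d(m;2n-m)\big)\le4\sqrt2\,\Lambda_m\,n/\sqrt m .$$

Comparing the two bounds proves (2.5). ∎

**Lemma A.4.** *For any sequence $R_m\ge2$, the limits (2.3) and (2.4) hold with $\omega_R\Lambda_m^0$ in place of $\Lambda_m$. Both limiting distribution functions are continuous.*

*Proof.* The variable $\vartheta_k(0)$ is a normalised sum of $R$ independent signs. Its second moment is $1$, its fourth is $3-2/R$, and its eighth is at most the Gaussian value $105$. So the steps of $S$ have mean $0$, variance $1$ and fourth moment bounded in $R$. We may therefore take $S_k=W(\tau_k)$.

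Let $N=2^j$. Outside an event of probability $O(N^{-1/3})$, uniformly in $R$, we have:

- $\max_{k\le N}|\tau_k-k|\le N^{2/3}$, by Kolmogorov's inequality;
- $|W(s)-W(t)|\le N^{2/5}$ whenever $s,t\le2N$ and $|s-t|\le2N^{2/3}$, by the reflection principle on $O(N^{1/3})$ intervals.

Together these give $|S_{\lfloor s\rfloor}-W(s)|\le2s^{2/5}$ on $[N/2,N]$. The exceptional probabilities are summable in $j$, and Kolmogorov's inequality controls $S$ and $W$ on any fixed initial interval. Hence

$$K:=\sup_{s\ge1}\Big(\frac{|S_{\lfloor s\rfloor}-W(s)|}{s^{2/5}}+\frac{|W(s)|}s\Big)=O_P(1)\quad\text{uniformly in }R .$$

For $k=\lfloor s\rfloor$ we have $\nu(k)\le\nu(s)\le(s/k)\nu(k)$. With (A.4), this gives

$$\Big|\frac{|S_k|}{\nu(k)}-\frac{|W(s)|}{\nu(s)}\Big|\le\frac{|S_k-W(s)|+|W(s)|/s}{\nu(k)}\le2K\nu(s)^{-1/5}.\tag{A.5}$$

*The case $\eta<\frac12$.* By (A.4), the error in (A.5) is uniformly $o_P(1)$. Put $t=s/(m+s)$. Then

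$$\frac{|W(s)|}{\nu(s)}=\frac{|B^0(t)|}{t^\eta},\qquad\text{where }B^0(t)=\frac{1-t}{\sqrt m}\,W\Big(\frac{mt}{1-t}\Big).$$

This process has covariance $t(1-t')$ for $t\le t'$, so it is a Brownian bridge. The range $1\le s\le T_m$ becomes $1/(m+1)\le t\le T_m/T$, which exhausts $(0,1)$. This proves convergence in distribution.

For continuity of the limit, write $B^0(t)=Z\min(t,1-t)+B^1(t)$. Here $Z=2B^0(\frac12)$ is standard normal and independent of $B^1$. Given $B^1$, each of the two suprema $\sup_t(\pm B^0(t)/t^\eta)$ is strictly monotone in $Z$ wherever it is positive, because it is then attained in $(0,1)$. So $\sup_t|B^0(t)|/t^\eta$, which is a.s. positive, has no atoms.

*The case $\eta=\frac12$.* Put $L=\ln m$. By (A.1), (A.4) and Brownian scaling, the supremum of $|W(s)|/\nu(s)$ over $[1,L]\cup[m/L,m]$ is $O_P(A_L)$. Over $[m,\infty)$ it is $O_P(1)$, since $\nu(s)\ge s/\sqrt m$. By (A.5), these ranges contribute $o_P(A_m)$ to $\Lambda_m^0$. The threshold $(x+D_m)/A_m$ is asymptotic to $A_m$, so they can be ignored.

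On $[L,m/L]$ we have $\nu(s)=\sqrt s\,(1+O(1/L))$, and the error in (A.5) is $O_P(L^{-1/10})=o_P(1/A_m)$. The supremum of $|W(s)|/\sqrt s$ over this range has the same law as its supremum over $[1,n]$, where $n=m/L^2$. Both $A_m-A_n$ and $D_m-D_n$ are $O(L^{-1}\ln L)$, so (A.1) gives the result. ∎

## Appendix B. Proofs

*Proof of Theorem 1(a).* Assume (2.1) first. Write $n=m+k$ and $r=(n/m)^2$. We bound separately the two parts of $\widehat\epsilon_i=\epsilon_i-(\widehat\beta-\beta)'x_i$, almost surely and uniformly in $k\le T_m$.

The function $k/(m+k)^{1+\gamma}$ is largest at $k=m/\gamma$. Lemma A.1(ii) therefore gives

$$\frac{\sum_{m<i\le n}\epsilon_i^2}{g(m;k)}\le\frac{\rho_0k+O(n^{3/4})}{n^{1+\gamma}}\le\Big(\frac{\sigma^2}\kappa+o(1)\Big)m^{-\gamma}.$$

Parts (i) and (iii) of that lemma give $\|\widehat\beta-\beta\|\le m^{-1+o(1)}$. Hence

$$\frac{\sum_{m<i\le n}((\widehat\beta-\beta)'x_i)^2}{g(m;k)}\le m^{o(1)}\frac r{(n+r)^{1+\gamma}}=o(m^{-\gamma}).$$

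Indeed, the last fraction is at most $m^{-\gamma-1/2}$ if $r\le\sqrt m$. Otherwise $n\ge m^{5/4}$, and it is at most $m^{-5\gamma/4}$.

The triangle inequality and Lemma A.2 now give $\max_k\psi_{m,k}\le(1+o(1))/(\kappa m^\gamma)$. By (2.2), $\max_kRa_k^2\le\exp(-cm^\gamma)$ for large $m$. Since $\Lambda_m^0$ is independent of the data, Lemmas A.3(i) and A.4 yield (2.3) and (2.4) almost surely.

Condition (2.1) was used only to obtain $\|U_m\|\le m^{1+o(1)}$. Without it, take any subsequence of $m$ and thin it so that $m_j\ge2^j$. By Assumption 1(ii) and Borel–Cantelli, $\|U_{m_j}\|\le m_j\ln m_j$ eventually, a.s. The limits therefore hold a.s. along the thinned sequence, which proves convergence in probability.

The limiting distribution functions are continuous, so the convergence is uniform in $x$. Deleting $\omega_R$ from (2.3) replaces $x$ by $x/\omega_R$, which is harmless when $R\to\infty$. Deleting it from (2.4) shifts $x$ by $(x+D_m)(\omega_R^{-1}-1)$, which has exact order $(\ln\ln m)/R$. As $\exp(-e^{-x})$ is strictly increasing, the limit is unchanged if and only if this shift tends to zero. ∎

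*Proof of Theorem 1(b).* Let $W_e$ be $\Delta'W_x$, $W_\epsilon$ or their sum, according to the alternative. By the assumed approximations and Lemma A.1, there is a $b\in(0,\theta-\theta')$ such that

$$\max_{k^*<i\le T}|\widehat\epsilon_i-W_e(i)|=O(T^{1/2}m^{-b})\quad\text{a.s.}$$

Let $n$ range over the powers of two in $[Tm^{-b},T/2]$. For large $m$ there are at least $c\ln m$ of them, and each satisfies $n/2>k^*$. Let $\phi$ be the unit vector equal to $-(2/n)^{1/2}$ on $(n/2,3n/4]$ and to $(2/n)^{1/2}$ on $(3n/4,n]$. With $G_n=\sum_i\phi_iW_e(i)$, Cauchy–Schwarz gives

$$\Big(\sum_{n/2<i\le n}\widehat\epsilon_i^{\,2}\Big)^{1/2}\ge\Big|\sum_i\phi_i\widehat\epsilon_i\Big|\ge|G_n|-O(nm^{-b/2}).\tag{B.1}$$

Since $\sum_i\phi_i=0$, the variable $G_n$ depends only on the increments of $W_e$ in $[n/2,n]$. The $G_n$ are therefore independent centred normal variables, and $\operatorname{Var}G_n\ge cn^2$. The probability that $|G_n|\le n(\ln m)^{-1/8}$ for all these $n$ is at most $\exp(-c\ln m\ln\ln m)$, which is summable in $m$. So almost surely, for every large $m$, some $n$ has $|G_n|>n(\ln m)^{-1/8}$. Fix such an $n$.

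Because $\gamma\le1$ and $(n/m)^{2\gamma}\le cm^{2-2\delta}$, we have $g(m;k)\le cn^2$ whenever $m+k\le2n$. By (B.1) and Lemma A.2,

$$1/\psi_{m,k}=O\big((\ln m)^{3/4}\big)\quad\text{uniformly over } n<m+k\le2n .$$

Hence $a_k\ge m^{-o(1)}$ on this block, and Lemma A.3(ii) gives (2.5). ∎
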